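\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{Majorants with many guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shen proved that the shortest program for a common majorant of all total computable functions of complexity at most $n$ has $2^{n+O(1)}$ bits. We let the program make $k$ guesses on each input: some of them may diverge, and only one has to be large enough. For some constant $c$, the minimal length remains $2^{n+O(1)}$ for all $k\le 2^{n-c}$, while for $k\ge 2^{n+1}$ it is $O(1)$. The exponential bound therefore holds for randomized programs that succeed on each input with probability at least $2^{-n+c}$, and for programs that ask an arbitrary oracle at most $n-c$ questions per input. For the total members of a given list of $a$ programs, we find the worst-case conditional complexity of a majorant with $k$ guesses, for every $k$, up to $O(\log a)$.
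\end{abstract}

Fix an optimal G\"odel numbering in the sense of Schnorr~\cite{schnorr}. The \emph{complexity} of a partial computable function is the length of its shortest program in this numbering. Let $E_n(x)$ be the maximum of $f(x)$ over all total computable $f$ of complexity at most~$n$. (The maximum of the empty set is $0$; logarithms are binary.) Answering a question of Milovanov, Shen~\cite{shen} showed that the simplest total computable function that exceeds $E_n$ everywhere has complexity $2^{n+O(1)}$, and that $n+O(1)$ bits are needed if finitely many exceptions are allowed.

The exponential cost is not caused by any single input. To exceed $E_n(x)$ it is enough to know which program attains the maximum at $x$, and a randomly chosen program is the right one with probability about $2^{-n}$. So we ask: \emph{Can a short program guess an upper bound for $E_n(x)$ much better than this blind choice does?}

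A \emph{guesser} is a partial computable function $g(x,j)$ with natural arguments and values. We say that $g$ \emph{$k$-exceeds} a total function $f$ \emph{at $x$} if at least one of the $k$ guesses $g(x,0),\ldots,g(x,k-1)$ is defined and is greater than $f(x)$. As in~\cite{shen}, we get two quantities:
\begin{itemize}
\item $M(n,k)$ is the least complexity of a guesser that $k$-exceeds $E_n$ at every $x$;
\item $W(n,k)$ is the least complexity of a guesser that $k$-exceeds $E_n$ at all but finitely many $x$.
\end{itemize}
One cannot replace the guesses by their maximum, since one never knows whether another guess is going to appear. For example, let $f(x)$ be the running time of the $x$th program on input $0$ if it halts, and $0$ otherwise. This function has no computable majorant, but two guesses are enough to exceed it.

Lists of guesses are a standard tool in the theory of bounded queries, where they are called enumerators. Beigel's nonspeedup theorem (see~\cite{terse}) and the results on enumerations of Kolmogorov complexity~\cite{enum} say that certain noncomputable functions have no short lists. Our function $E_n$ is computable, so the issue is the size of the program; we know of no earlier bounds for it when $k>1$. It turns out that $W$ decreases gradually as $k$ grows, while $M$ has a threshold.

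\begin{theorem}\label{thm:main}
There is a constant $c$ such that for all sufficiently large $n$:
\begin{itemize}
\item $W(n,k)=n-\log k+O(\log\log(k+2))$ for $1\le k\le 2^n$.
\item $M(n,k)=2^{n+O(1)}$ for $1\le k\le 2^{n-c}$, and $M(n,k)=O(1)$ for $k\ge 2^{n+1}$.
\end{itemize}
The hidden constants depend neither on $n$ nor on $k$.
\end{theorem}

For $k=1$ these are the two bounds of~\cite{shen}.

\begin{proof}
We begin with $W$. The upper bound is Shen's counting argument with a rounded count. Let $T<2^{n+1}$ be the number of total programs of length at most $n$, let $q=\lfloor\log k\rfloor$, and let $T'=2^q\lfloor T/2^q\rfloor$. To compute $g(x,j)$, wait until $T'+j$ programs of length at most $n$ have halted on all of $0,\ldots,x$, and return the maximum of their values at $x$, increased by~$1$. For large $x$ only the total programs pass this test, so the guess with number $j=T-T'<k$ equals $E_n(x)+1$. The guesser is described by a self-delimiting code of $q$ followed by $\lfloor T/2^q\rfloor$ written with exactly $n+1-q$ bits; this description also determines~$n$.

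For the lower bound, let a guesser $g$ of complexity $m$ $k$-exceed $E_n$ at almost all inputs. Put $q=\lceil\log k\rceil$ and consider the guesses with $j<2^q$. Let $t$ be the largest number such that infinitely many inputs have at least $t$ defined guesses. Given $t$, we can generate an increasing sequence $x_0<x_1<\ldots$ of such inputs, together with $t$ guesses for each of them. Let $f(x_i)$ be the maximum of these $t$ guesses, and let $f$ be zero elsewhere. The function $f$ is total and computable, and its complexity is at most $m+q+O(\log(q+2))$. For large $i$ there are no further guesses at $x_i$, so $g$ does not $k$-exceed $f$ at $x_i$. Hence the complexity of $f$ is greater than $n$, and the first part follows.

Now consider $M$. Number the programs in the order of their lengths, and let $g(x,j)$ be the value of the $j$th program at $x$, increased by~$1$. This one guesser works whenever $k\ge2^{n+1}$. For every $k$ we have $M(n,k)\le 2^{n+1}+O(1)$, because one bit per program tells us which programs are total.

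The main point is the lower bound. We prove it by the game method (see~\cite{muchnik}), extending the game of~\cite{shen}. There are three parameters $a$, $b$ and $k$. Alice builds $a$ sequences of natural numbers, term by term; the terms are numbered from~$0$. Bob fills $b$ \emph{tables}. A table has columns $0,1,2,\ldots$, and each column has room for $k$ natural numbers. At the start everything is empty. The players alternate and see each other's moves. In one move Alice appends finitely many terms (possibly none) to her sequences, and Bob writes finitely many numbers into any columns that have room for them. Nothing is ever erased. After infinitely many moves, a table is called \emph{good} if for every $x$ its column $x$ contains a number that is greater than the $x$th terms of all \emph{infinite} sequences of Alice. In particular, a good table has no empty columns. \emph{Bob wins if at least one of his tables is good.}

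For $a\ge1$ and $0\le r\le a$ put
\[
L(a,r)=a\log\frac{2a}{a+r}+r\log\frac{2r}{a+r}
      =(a+r)\Bigl(1-H\Bigl(\frac{r}{a+r}\Bigr)\Bigr)\ge0,
\]
where $H$ is the binary entropy function and $0\log0=0$. Note that $L(a,0)=a$ and $L(a,a)=0$.

\begin{lemma}
Let $a\ge 1$, $0\le r\le a$, $k=r+1$ and $L=L(a,r)$.
\begin{itemize}
\item Bob can win if $b\ge 5a^3\,2^{L}$.
\item Alice can win if $b<2^{L}$, and her strategy is computable given $a$, $b$ and $k$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of the lemma]
The first part will be needed only for Theorem~\ref{thm:list}. Call a family of subsets of $\{1,\ldots,a\}$ an \emph{$r$-cover} if every $X\subseteq\{1,\ldots,a\}$ is contained in some member $Y$ with $|Y\setminus X|\le r$. These are the asymmetric covering codes of Cooper, Ellis and Kahng~\cite{cek}.

Bob takes an $r$-cover and uses one table for each of its members $Y$. For every $x$ and every $j=0,\ldots,r$ he waits until at least $|Y|-j$ sequences with numbers in $Y$ have an $x$th term, and then writes the maximum of these terms, increased by $1$, into column~$x$. Let $X$ be the set of numbers of the infinite sequences, and choose $Y\supseteq X$ with $|Y\setminus X|\le r$. For a given $x$, let $j$ be the number of sequences in $Y$ that never get an $x$th term. Then $j\le r$, and the number written for this $j$ exceeds all the $x$th terms that ever appear in the sequences from $Y$. So the table for $Y$ is good.

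A small $r$-cover is obtained by the usual random choice. The full set serves all $X$ with $|X|\ge a-r$. For $t<a-r$, a random set of size $t+r$ contains a given set of size $t$ with probability
\[
\binom{t+r}{t}\Big/\binom{a}{t}
=\binom{a+r}{r}\Big/\binom{a+r}{t+r}
\ge\frac{2^{(a+r)H(r/(a+r))}}{(a+r+1)\,2^{a+r}}
\ge\frac{2^{-L}}{3a}.
\]
Take $\lceil 3a^22^L\rceil$ such sets independently. A given set of size $t$ is contained in none of them with probability at most $e^{-a}<2^{-a}$, so some choice serves all sets of size $t$. Doing this for each $t$, we use at most $1+a\cdot4a^22^L\le5a^32^L$ sets.

We turn to the second part. As in~\cite{shen}, Alice keeps one sequence in reserve and uses induction. For $k=1$ the reserved sequence can spoil every table that Bob has started to fill. This fails for $k>1$, since Bob answers a large term by a new guess. Instead we use the following alternative: either a table has a full column, and then it can be spoiled, or it has none, and then it behaves like a table with smaller columns. We keep track of both cases by weights, in the manner of Berlekamp's volume argument for games with lies~\cite{berlekamp}. (The recursion that arises is the one of the pathological liar game with half-lies, cf.~\cite{ellisyan}.)

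So we generalize the game: table $i$ has its own \emph{capacity} $k_i\ge0$, the number of places in each of its columns. Fix a rational $\lambda\in(0,1)$, and put $w(0)=0$ and $w(u)=(1-\lambda)^{1-u}$ for $u\ge1$. Then
\begin{equation}\label{eq:weight}
w(u-1)+\lambda w(u)\le w(u)\qquad\text{for all } u\ge1.
\end{equation}
We prove the following statement by induction on $a\ge0$:
\begin{quote}
\emph{if $\sum_i w(k_i)<(1+\lambda)^a$, then Alice can win with $a$ sequences, by a strategy that is computable given $a$, $\lambda$ and the capacities.}
\end{quote}
This is enough. Indeed, the polynomial $(1+\lambda)^a(1-\lambda)^r$ equals $2^L$ at the point $\lambda=(a-r)/(a+r)\in[0,1]$. If $b<2^L$, by continuity we can find a rational $\lambda\in(0,1)$ where it is greater than $b$, and then $b\,w(r+1)<(1+\lambda)^a$.

For $a=0$ the total weight is less than $1$. So all capacities are zero, and no table can be good.

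For the induction step we use an observation from~\cite{shen}: a strategy can be \emph{launched} in the middle of a play. Alice chooses $N$ greater than the lengths of her sequences and than the indices of all non-empty columns. She pads the sequences that the strategy will use with zeros to length $N$, and from then on treats position $N+x$ as position $x$, both in the sequences and in the tables. A table that is not good in this shifted game is not good in the whole game.

Let $a\ge1$. We may discard the tables of capacity zero. Call table $i$ \emph{exhausted} if one of its columns already contains $k_i$ numbers, and let $U$ be the current set of exhausted tables. This set can only grow. Put
\[
S_0(U)=\sum_{i\in U}w(k_i)+\sum_{i\notin U}w(k_i-1),
\qquad
S_1(U)=\sum_{i\notin U}w(k_i).
\]
By~\eqref{eq:weight} we have $S_0(U)+\lambda S_1(U)\le\sum_iw(k_i)<(1+\lambda)^a$. Therefore, for every $U$, at least one of the numbers $S_0(U)$ and $S_1(U)$ is less than $(1+\lambda)^{a-1}$.

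Alice leaves her last sequence empty for the time being. At the start of the game, and after every move of Bob that enlarges $U$, she abandons the strategy she was following (if any) and looks at $S_0(U)$.
\begin{itemize}
\item Suppose that $S_0(U)<(1+\lambda)^{a-1}$. On the first $a-1$ sequences she launches the strategy given by the induction hypothesis for the capacities $k_i$ for $i\in U$ and $k_i-1$ for $i\notin U$. Bob respects these capacities as long as $U$ does not change.
\item Suppose that $S_0(U)\ge(1+\lambda)^{a-1}$, and hence $S_1(U)<(1+\lambda)^{a-1}$. Then Alice fixes the current $U$ and makes no further checks. Let $z$ be the maximum of all numbers written by Bob so far. From now on she appends $z$ to the last sequence at every move. Each table in $U$ has a full column whose entries are at most $z$, so it will not be good. On the first $a-1$ sequences she launches the strategy given by the induction hypothesis against the tables outside $U$, with their true capacities $k_i$.
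\end{itemize}
If the second case ever occurs, no table is good. If it never occurs, consider the last launch; it exists because $U$ changes finitely many times. The strategy launched at that moment runs forever against legal moves, so again no table is good. The strategy for $a$ sequences is an algorithm that calls the strategies for $a-1$ sequences, so it is computable in the required sense. The lemma is proved.
\end{proof}

Now let $a=2^\ell$ with $\ell\ge2$, and let $r=a/4$. Since $(8/5)^4\cdot(2/5)>2$, we have $L(a,r)>a/4$. Let Bob keep one table for each of the $b=2^{a/4}-1$ programs of length less than $a/4$. He ignores Alice, runs all these programs as guessers, and writes each value $g(x,j)$ with $j\le r$ into column $x$ of the corresponding table when it is computed. Let Alice use her winning strategy. The entire play is computable given $\ell$. So each of her infinite sequences is a total computable function determined by its number, written as an $\ell$-bit string, and has complexity at most $\ell+c_0$ for some constant $c_0$. No table is good, so no guesser of complexity less than $a/4$ can $(r+1)$-exceed $E_{\ell+c_0}$ everywhere. Taking $\ell=n-c_0$ and $c=c_0+2$, we get $M(n,k)\ge2^{n-c}$ for all $k\le2^{n-c}$.
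\end{proof}

Guesses can simulate random bits (as teams do in inductive inference~\cite{pitt}) and answers of an oracle (as in~\cite{terse}). This answers our question: without an exponentially long program, the blind choice can be improved only by a constant factor.

\begin{corollary}
Let $c$ be the constant from Theorem~\ref{thm:main}, and let $n$ be sufficiently large.
\begin{itemize}
\item If a randomized program, on every input $x$, outputs a number greater than $E_n(x)$ with probability at least $2^{-n+c}$, then its length is at least $2^{n-O(1)}$. (With the remaining probability it may err or diverge.) Probability $2^{-n-1}$ is achieved by a program of length $O(\log n)$.
\item If a program with some oracle $A\subseteq\mathbb N$, on every input $x$, asks at most $n-c$ questions and outputs a number greater than $E_n(x)$, then its length is at least $2^{n-O(1)}$. With $n+1$ questions to the halting problem, length $O(\log n)$ is enough.
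\end{itemize}
\end{corollary}

\begin{proof}
Let $k=2^{n-c}$. Given a randomized program, compute $g(x,j)$ as follows: simulate the program on $x$ for all outcomes of the coin tosses until the halting computations found have total probability greater than $j/k$, and return the largest output seen. Let $h>0$ be the probability of halting on $x$, and take $j<k$ with $j/k<h\le(j+1)/k$. Then $g(x,j)$ is defined, and the halting computations that were not seen have probability less than $1/k$. So a successful computation was seen, and $g(x,j)>E_n(x)$. The complexity of $g$ exceeds the length of the program by at most $O(\log n)$, and Theorem~\ref{thm:main} applies. For the upper bound, run the $j$th program for a random $j<2^{n+1}$ and add~$1$.

Given an oracle program, let $g(x,j)$ be its output on $x$ when its questions are answered by the successive binary digits of $j$, starting from the lowest one. Some $j<k$ gives the true answers, so Theorem~\ref{thm:main} applies again. For the upper bound, find by binary search how many programs of length at most $n$ halt on $x$, wait for all of them, and add $1$ to the largest value.
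\end{proof}

Between $2^{n-c}$ and $2^{n+1}$ guesses, the constants hidden in the definition of complexity obscure the transition. To see it, we give the programs explicitly. For a list $P=(p_1,\ldots,p_a)$ of programs, let $E_P$ be the pointwise maximum of the total functions among those they compute. Let $M(P,k)$ be the least complexity, \emph{conditional on $P$ and $k$}, of a guesser that $k$-exceeds $E_P$ everywhere. (That is, the optimal interpreter gets $P$ and $k$ for free.) Let $D(a,k)$ be the maximum of $M(P,k)$ over all lists of $a$ programs. Clearly, $D(a,k)=O(1)$ for $k>a$.

\begin{theorem}\label{thm:list}
Let $a\ge1$, $0\le r\le a$ and $k=r+1$.
\begin{itemize}
\item $\lfloor L(a,r)\rfloor\le D(a,k)\le L(a,r)+3\log a+O(1)$.
\item For fixed $r$ we have $D(a,k)=a-r\log a+O(1)$, with a constant depending on~$r$.
\item Some list $P'$ of $a$ programs has $M(P',k)\ge D(a,k)-O(1)$ and $M(P',k+1)=O(1)$.
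\end{itemize}
\end{theorem}

Thus about $\tau a$ guesses cost asymptotically
\[
(1+\tau)-(1+\tau)\log(1+\tau)+\tau\log\tau
\]
bits per program, and this is positive for all $\tau<1$. The same function was obtained by Deppe, Lebedev, Maringer and Polyanskii~\cite{deppe} as an achievable rate for the Z-channel with feedback. The third part shows that there is no cheap general way to get rid of even one guess: a list that is hardest for $k$ guesses may be trivial for $k+1$.

\begin{proof}
An $r$-cover of minimal size can be found from $a$ and $r$ by exhaustive search. Take its member $Y$ that serves the set of total programs in $P$. To compute $g(x,j)$, wait until at least $|Y|-j$ programs with numbers in $Y$ halt on $x$, and add $1$ to the largest value. As in the lemma, $g$ $k$-exceeds $E_P$ everywhere. It is described by the number of $Y$ in the cover, and this gives the upper bound in the first part.

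For the lower bound, take any list $P$, and let Bob fill his tables by running all descriptions of length less than $\lfloor L(a,r)\rfloor$ with the condition $(P,k)$. He has fewer than $2^{L(a,r)}$ tables, so Alice wins, and the play is computable given $P$ and $k$. For a program $e$ with two arguments, let $P_e$ be the list obtained by fixing its first argument to be $1,\ldots,a$. By the recursion theorem there is an $e$ whose value at $(i,x)$ is the $x$th term of the $i$th sequence in the play for $P_e$ (and is undefined if there is no such term). The total programs in $P_e$ then compute exactly the infinite sequences of Alice, so $M(P_e,k)\ge\lfloor L(a,r)\rfloor$.

For fixed $r$ we have $L(a,r)=a-r\log a+O(1)$. On the other hand, for fixed $r$ the minimal size of an $r$-cover is $\Theta(2^a/a^r)$, see~\cite[Theorem~9]{cek}. This proves the second part.

For the third part, take $P$ with $M(P,k)=D(a,k)$. Identify inputs with pairs $y=\langle e,x\rangle$, and let $g_e$ be the guesser with program $e$. The program $p_i'$ acts on $y=\langle e,x\rangle$ as follows:
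\begin{quote}
\emph{run $p_i$ on $x$; if it returns $v$, output the maximum of those values $g_e(y,j)$, $j<k$, that are computed within $v$ steps.}
\end{quote}
The list $P'=(p_1',\ldots,p_a')$ is computable from $P$ and $k$, and $p_i'$ is total if and only if $p_i$ is. Every value of $p_i'$ at $y$ is $0$ or one of the numbers $g_e(y,j)$ with $j<k$. So the $k$ guesses $g_e(y,j)+1$, together with the guess $1$, show that $M(P',k+1)=O(1)$.

Now let $g_e$ be a guesser that $k$-exceeds $E_{P'}$ everywhere. For every $x$, the computation of a successful guess at $\langle e,x\rangle$ takes more than $E_P(x)$ steps, since otherwise its result would be included in the maximum output by some total $p_i'$. (Every computation takes at least one step, which covers the case $E_P(x)=0$.) Hence the running time of $e$ on $(\langle e,x\rangle,j)$, as a function of $x$ and $j$, is a guesser that $k$-exceeds $E_P$ everywhere. Given $P$ and $k$, such an $e$ can be computed from $M(P',k)$ bits. So $M(P,k)\le M(P',k)+O(1)$.
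\end{proof}

Finally, what do the exponentially many bits of a guesser contain? We show that if $k$ is small compared to $2^n$, they include most of the information in an exponentially long prefix of Chaitin's number $\Omega=0.\omega_1\omega_2\ldots$. This gives another proof of the lower bound for $M(n,k)$. It does not give the rate in Theorem~\ref{thm:list}, but it works for many oracles with no limit on the number of questions. Below, $C^A$ is plain complexity with oracle $A$; the function $E_n$ is still defined without an oracle.

\begin{theorem}\label{thm:omega}
There is a constant $d$ with the following property. Let $n\ge d$ and $a=2^{n-d}$, and let a program $p$ with an oracle $A$ compute a guesser that $k$-exceeds $E_n$ everywhere.
\begin{itemize}
\item $C^A(\omega_1\ldots\omega_a\mid p,n,k)\le\log\binom{a+k-1}{a}+O(1)$.
\item If $\Omega$ is Martin-L\"of random relative to $A$, $k\le a/16$, and $n$ is sufficiently large \textup(depending on $A$\textup), then the length of $p$ is at least $a/2$.
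\end{itemize}
\end{theorem}

\begin{proof}
Let $0\le\Omega_0\le\Omega_1\le\ldots$ be a computable sequence of rationals converging to $\Omega$; for dyadic rationals we use the terminating expansion. Since $\Omega$ is irrational, the first $i$ bits of $\Omega_s$ eventually become correct, and once they are all correct they stay so. For each $i\le a$ with $\omega_i=1$, let $f_i(x)$ be the least $s\ge x$ such that the $i$th bit of $\Omega_s$ is~$1$. These functions are total and have complexity at most $\log a+O(1)$. We choose $d$ so that this is at most $n$.

Let $\kappa(s)$ be the maximum, over all $x\ge s$, of the number of defined guesses among the first $k$ guesses at $x$. It lies between $1$ and $k$ and does not increase with $s$. If we know $s$ and $\kappa(s)$, we can search for an $x\ge s$ with $\kappa(s)$ defined guesses, and we may be sure that there are no others at $x$. Let $s^+$ be the maximum of the first $x$ found and of its guesses. Then $s\le f_i(x)\le s^+$ for every $i\le a$ with $\omega_i=1$.

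Put $s_0=0$ and $s_i=s_{i-1}^+$. We claim that the first $i$ bits of $\Omega_{s_i}$ are correct for $i\le a$. By induction, the first $i-1$ bits are correct from time $s_{i-1}$ on. If $\omega_i=0$, so is the $i$th bit, because $\Omega_s\le\Omega$. If $\omega_i=1$, the $i$th bit equals $1$ at some time $f_i(x)$ between $s_{i-1}$ and $s_i$, and from then on the first $i$ bits are correct.

Thus $\omega_1\ldots\omega_a$ can be computed with oracle $A$ from $p$, $n$, $k$ and the sequence $\kappa(s_0)\ge\ldots\ge\kappa(s_{a-1})$. There are $\binom{a+k-1}{a}$ non-increasing sequences of length $a$ with terms in $\{1,\ldots,k\}$, and the first part follows.

For $k\le a/16$ this binomial coefficient is at most $\binom{17a/16}{a/16}\le(17e)^{a/16}<2^{3a/8}$. If $\Omega$ is random relative to $A$, then $C^A(\omega_1\ldots\omega_a)\ge a-O(\log a)$. So the length of $p$ is at least $5a/8-O(\log a)$.
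\end{proof}

The assumption on $A$ is often satisfied; the classical theorems used in this paragraph can be found in~\cite{dh}. By van Lambalgen's theorem, $\Omega$ is random relative to every $A$ that is random relative to the halting problem $\mathbf 0'$, and so relative to almost every $A$. By the relativized Ku\v{c}era--G\'acs theorem, such an $A$ can be chosen so that $A\oplus\mathbf 0'$ computes $\mathbf 0''$. Then $A$ is high, and by Martin's theorem it computes a single function that exceeds every total computable function at all but finitely many inputs. With this oracle the gap found in~\cite{shen} becomes even wider: $O(1)$ bits suffice to exceed $E_n$ with finitely many exceptions, while $2^{n-O(1)}$ bits are still needed to exceed it everywhere.

\end{document}
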